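\documentclass{article}
\usepackage{amsmath,amssymb,theorem,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{$\square$}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill \qed \medskip}

\title{A Short Proof of Position Monotonicity\\ for Auctions with Markovian Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Markovian model of sponsored search, a user reads the ads from the top of the page, and each ad affects the chance that she reads on. Aggarwal, Feldman, Muthukrishnan and P\'al showed that under the most efficient assignment, an advertiser who raises her bid loses neither clicks nor position. Their argument for position builds on a dominance theorem and a nesting theorem, and then compares nine assignments.

We give a self-contained proof that uses an integral formula for efficiency and a single exchange of ads. It applies to every choice of optimal assignments, provided that continuation probabilities lie strictly between $0$ and $1$ and the advertiser's click-through rate is positive. For boundary values of these parameters ties must be broken with care, and we give a rule under which the result holds there too.
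\end{abstract}

\section{Introduction}

A search engine with room for $k$ ads must decide which ads to show and in what order. If it ranks them by a score proportional to the bid, advertisers have an easy rule to follow: bidding more can only move an ad up. This rule is no longer evident once ads affect one another. In the model of Aggarwal, Feldman, Muthukrishnan and P\'al~\cite{AFMP}, each ad has its own probability of ending the user's scan. The most efficient assignment is then the solution of an optimization problem, and a change in one bid can change which of the other ads are shown.

The main theorem of~\cite{AFMP} (Theorem~4 there) says that the rule survives: with the other bids held fixed, an ad's click probability and its position are both monotone in its bid. The claim about clicks is true of welfare maximization in general. The difficulty is the claim about position, since a low slot under ads that keep the user reading can be worth more than a high slot under an ad that drives her away. In this paper we give a short proof of the theorem.

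\paragraph{Exchanging Tails}
Suppose that bidder $x$ raises her bid and drops from position $j$ to a lower position. Assume for the moment that the old and new lists have no ad in common except $x$. Their tails, from position $j$ down, are then interchangeable. So the old tail is at least as valuable as the new one at the old bid, and at most as valuable at the new bid. But $x$ heads the old tail and sits deeper in the new one, so her raise adds strictly more to the old tail. This is a contradiction.

\paragraph{Shared Ads}
In general the lists share other ads, and swapping tails could show an ad twice. We therefore keep the shared ads on both lists and apply the swap only to the rest. When efficiency is written as an integral, the shared ads contribute a common positive weight, wherever they fall in the order. The contradiction then comes from checking the sign of one integrand.

\bigskip
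The whole argument consists of Lemma~\ref{lem:integral} and the proof of Theorem~\ref{thm:main}. It needs no induction, and it uses neither the dominance theorem nor the nesting theorem of~\cite{AFMP}. It also compares any two bids directly, without following the optimum through the bids in between.

\subsection{Related Work}
The model was proposed in~\cite{AFMP} and independently by Kempe and Mahdian~\cite{KM}; it extends the cascade model of Craswell et al.~\cite{CZTR}. Both auction papers prove that the displayed ads should be sorted by a simple index, a rule that goes back to Mitten~\cite{Mitten} and Kadane~\cite{Kadane} in sequential testing. The only earlier proof of position monotonicity that we know of is the one in~\cite{AFMP}.

The same optimization problem arises in choosing jobs for an unreliable machine, studied by Stadje~\cite{Stadje}, and in choosing colleges to apply to, studied by Chade and Smith~\cite{CS}. Agnetis et al.~\cite{ALPS} spell out the equivalence of these two. In the college problem the objective is an expected maximum, and Lemma~\ref{lem:integral} is this known description in integral form. Kapur and Hong~\cite{KH} prove that optimal portfolios are nested by eliminating a college common to two portfolios and rescaling the other payoffs, a device they attribute to Yim Seho. Our common weight plays the same role. These works supply other proofs of nesting, which in~\cite{AFMP} is the step that precedes the nine-assignment comparison. Our contribution is the exchange that replaces both steps.

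\subsection{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:props} proves the integral formula and the monotonicity theorem, and then treats boundary values of the parameters. Section~\ref{sec:conclusions} closes with a by-product and a question.

\section{The Markov Click Model}
\label{sec:model}

There are $n$ bidders, each with one ad, and $k$ positions. Bidder $i$ has a bid $b_i \ge 0$, a click-through rate $p_i$ and a continuation probability $q_i$. The user starts at the first ad. On reading ad $i$, she clicks it with probability $p_i$ and moves on to the next ad with probability $q_i$. The {\em ecpm} of the ad is $e_i = p_i b_i$.

An {\em assignment} is a list $S = (s_1, \dots, s_m)$ of $m \le k$ distinct ads. (The proofs are unchanged if one requires $m = k$.) Its {\em efficiency} is
$$
e(S) = \sum_{j=1}^m q_{s_1} \cdots q_{s_{j-1}} \, e_{s_j},
$$
and it is {\em optimal} if no assignment has greater efficiency. Ad $s_j$ has position $j$ and click probability $q_{s_1} \cdots q_{s_{j-1}} p_{s_j}$. An ad that is left out has position $\infty$ and click probability $0$. ``Higher'' and ``above'' refer to smaller positions.

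Until Section~\ref{sec:boundary} we assume that $0 < q_i < 1$ for all $i$. As in~\cite{AFMP}, the {\em adjusted ecpm} (a-ecpm) of ad $i$ is $a_i = e_i/(1-q_i)$. A list is {\em sorted} if its a-ecpms are non-increasing; ties may be in any order.

\section{Properties of Optimal Assignments}
\label{sec:props}

\subsection{Efficiency as an Integral}

For a set $X$ of ads and a threshold $t \ge 0$, define
$$
q(X) = \prod_{i \in X} q_i, \qquad Q_X(t) = \prod_{i \in X:\ a_i > t} q_i .
$$
Thus $q(X) \le Q_X(t) \le 1$. The first inequality is tight exactly when every ad of $X$ has a-ecpm greater than $t$, and the second exactly when none does. For disjoint sets, $Q_{X \cup Y} = Q_X Q_Y$.

\begin{lemma}
\label{lem:integral}
Every assignment $S$ satisfies
$
e(S) \le \int_0^\infty (1 - Q_S(t))\,dt,
$
with equality if and only if $S$ is sorted. In particular, optimal assignments are sorted.
\end{lemma}

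\begin{proof}
Mark each ad $i$ of $S$ independently with probability $1-q_i$. Since $e_i = (1-q_i)a_i$, the efficiency $e(S)$ is the expected a-ecpm of the {\em first} marked ad (taken as $0$ if none is marked). Let $M$ be the {\em largest} a-ecpm of a marked ad (again $0$ if there is none). Then $\Pr[M \le t] = Q_S(t)$, so
$$
e(S) \le \mathrm{E}[M] = \int_0^\infty (1 - Q_S(t))\,dt .
$$
If $S$ is sorted, the first marked ad always attains $M$, and equality holds. Otherwise two ads are out of order. With positive probability they are the only marked ads, so the inequality is strict.
\end{proof}

\subsection{Monotonicity of Position and Click Probability}

We now prove the main theorem. The two optimal assignments in its statement are arbitrary, so no tie-breaking convention is involved.

\begin{theorem}
\label{thm:main}
Let $0 < q_i < 1$ for all $i$, let $x$ be a bidder with $p_x > 0$, and fix the other bids. Let $S$ be optimal when $x$ bids $b$, and let $S'$ be optimal when she bids $b' > b$. Then her click probability is at least as large in $S'$ as in $S$, and her position is at least as high.
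\end{theorem}

\begin{proof}
Let $c(T)$ be the click probability of $x$ in an assignment $T$. The efficiency of $T$ is $b_x c(T)$ plus a term that does not depend on $b_x$. Adding the inequalities $e(S) \ge e(S')$ at bid $b$ and $e(S') \ge e(S)$ at bid $b'$ gives $(b'-b)(c(S') - c(S)) \ge 0$. This proves the claim about clicks.

Suppose that $x$ is strictly higher in $S$ than in $S'$. Then $c(S') \ge c(S) > 0$, so she appears in both lists. Let $\alpha < \alpha'$ be her a-ecpms at the two bids. By Lemma~\ref{lem:integral}, each list is sorted at its own bid.

\medskip\noindent{\em Heads and tails.}
Let $C$ be the set of ads other than $x$ that appear in both lists. Split $S \setminus S'$ into the ads $H$ above $x$ and the ads $G$ below $x$. An ad of $C$ that precedes $x$ in $S'$ has a-ecpm at least $\alpha' > \alpha$, so it also precedes $x$ in $S$. Since $x$ has more predecessors in $S'$ than in $S$, more than $|H|$ ads of $S' \setminus S$ must precede her in $S'$. Split $S' \setminus S$ into its first $|H|$ ads $H'$ and the remaining ads $G'$. As sets,
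$$
S = C \cup \{x\} \cup H \cup G, \qquad S' = C \cup \{x\} \cup H' \cup G',
$$
where the six parts $C, \{x\}, H, G, H', G'$ are disjoint. Because the lists are sorted:
\begin{itemize}
\item[(i)] the ads of $H$ have a-ecpm at least $\alpha$, and those of $G$ at most $\alpha$;
\item[(ii)] the ads of $H'$, and at least one ad of $G'$, have a-ecpm at least $\alpha'$;
\item[(iii)] no ad of $G'$ has larger a-ecpm than an ad of $H'$.
\end{itemize}

\noindent{\em The exchange.}
Swap $G$ and $G'$ between the two lists, and sort the results. Since $|H| = |H'|$, the new lists have $|S'|$ and $|S|$ ads, so both are assignments. Write $Q_x$ and $Q'_x$ for $Q_{\{x\}}$ at the bids $b$ and $b'$. By Lemma~\ref{lem:integral}, the optimality of $S$ at $b$ and of $S'$ at $b'$ gives
$$
\int_0^\infty Q_C\, Q_x\, Q_H\, (Q_{G'} - Q_G)\,dt \ge 0, \qquad
\int_0^\infty Q_C\, Q'_x\, Q_{H'}\, (Q_G - Q_{G'})\,dt \ge 0 .
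$$
Divide these by $q(H)$ and $q(H')$ respectively, and add:
\begin{equation}
\label{eq:key}
\int_0^\infty Q_C\,(w - w')\,(Q_{G'} - Q_G)\,dt \ge 0,
\qquad \text{where } w = \frac{Q_x Q_H}{q(H)}, \quad w' = \frac{Q'_x Q_{H'}}{q(H')} .
\end{equation}

\noindent{\em The sign of the integrand.}
The weight $Q_C$ is positive. For $t \ge \alpha$ we have $w = Q_H/q(H) \ge 1$, and $Q_G = 1$ by~(i). There are three ranges of $t$.
\begin{itemize}
\item If $t < \alpha$, then $w = w' = q_x$ by (i) and (ii). The integrand is zero.
\item If $\alpha \le t < \alpha'$, then $w' = q_x < 1$ and $Q_{G'} < 1$ by (ii). The integrand is strictly negative.
\item If $t \ge \alpha'$, then either $Q_{G'} = 1$, or some ad of $G'$ has a-ecpm greater than $t$. In the second case so does every ad of $H'$, by (iii), and hence $w' = 1$. In both cases the integrand is at most zero.
\end{itemize}
The integral in~\eqref{eq:key} is therefore negative, a contradiction.
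\end{proof}

\subsection{Boundary Values}
\label{sec:boundary}

When probabilities may equal $0$ or $1$, position cannot be monotone for every choice of optima. For example, with two slots and two ads that have $q_i = 1$, both orders are optimal at all bids. A standard perturbation shows that breaking such ties suitably is enough.

\begin{theorem}
\label{thm:boundary}
For arbitrary $p_i, q_i \in [0,1]$, there is a rule that selects an optimal assignment for each bid vector, such that every bidder's click probability and position are monotone in her own bid.
\end{theorem}

\begin{proof}
For $0 < \varepsilon < 1$, replace each parameter $r \in \{p_i, q_i\}$ by $(1-\varepsilon) r + \varepsilon/2$, which lies in $(0,1)$. For fixed bids, the efficiencies of the finitely many assignments are polynomials in $\varepsilon$. So the set of optimal assignments is the same for all sufficiently small $\varepsilon > 0$. Select any member of this set; by continuity it is optimal at $\varepsilon = 0$. Given two bids of one bidder, a single small $\varepsilon$ serves for both, and Theorem~\ref{thm:main} gives monotonicity of position. The argument given there for clicks places no restriction on the parameters, so it applies directly at $\varepsilon = 0$.
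\end{proof}

In particular, for all parameter values, monotonicity holds between any two bids at which the optimum is unique.

If $0 \le q_i < 1$ for all $i$ and lists are kept sorted, as in~\cite{AFMP}, then no rule is needed for a bidder with $c(S) > 0$. Indeed, $c(S') > 0$ as well, so every ad above $x$ in either list has $q_i > 0$. Hence $q(H)$, $q(H')$ and the values $Q_C(t)$ for $t \ge \alpha$ are positive. The integral formula still holds for sorted lists, and the proof of Theorem~\ref{thm:main} goes through.

\section{Concluding Remarks}
\label{sec:conclusions}

Our proof bypasses the nesting theorem (Theorem~3 of~\cite{AFMP}), but the near-linear time algorithm of that paper relies on it. For $0 < q_i < 1$ it follows from a similar exchange. Write $e(X)$ for the efficiency of a set $X$ in sorted order, and let $S$ and $T$ be most efficient sets of $j-1$ and $j$ ads. Put $C = S \cap T$ and $G = S \setminus T$. Split $T \setminus S$ into an ad $h$ of largest a-ecpm and the remaining ads $G'$, so that $|G'| = |G|$. We have $Q_{\{h\}}(t) = q_h$ for $t < a_h$, and $Q_{\{h\}}(t) = Q_{G'}(t) = 1$ for $t \ge a_h$. Therefore
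\begin{align*}
e(S \cup \{h\}) - e(T) &= \int_0^\infty Q_C\, Q_{\{h\}}\, (Q_{G'} - Q_G)\,dt \\
&\ge q_h \int_0^\infty Q_C\, (Q_{G'} - Q_G)\,dt \;=\; q_h \bigl(e(S) - e(C \cup G')\bigr) \;\ge\; 0 .
\end{align*}
So $S$ extends to a most efficient set of $j$ ads.

Both arguments depend on Lemma~\ref{lem:integral}, which expresses the value of a set of ads without reference to the slots they occupy. This description is lost when continuation probabilities also depend on the slot, an extension suggested in~\cite{AFMP}. It would be interesting to know which forms of such dependence preserve position monotonicity.

\begin{thebibliography}{9}

\bibitem{AFMP}
G.~Aggarwal, J.~Feldman, S.~Muthukrishnan, and M.~P\'al.
Sponsored search auctions with Markovian users.
In {\em Proc. Workshop on Internet and Network Economics (WINE)}, 2008. arXiv:0805.0766.

\bibitem{ALPS}
A.~Agnetis, R.~Leus, E.~Perneel, and I.~Salvadori.
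The unreliable job selection and sequencing problem.
arXiv:2511.17105, 2025.

\bibitem{CS}
H.~Chade and L.~Smith.
Simultaneous search.
{\em Econometrica}, 74(5):1293--1307, 2006.

\bibitem{CZTR}
N.~Craswell, O.~Zoeter, M.~Taylor, and B.~Ramsey.
An experimental comparison of click position-bias models.
In {\em Proc. Web Search and Data Mining (WSDM)}, 2008.

\bibitem{Kadane}
J.~B. Kadane.
Quiz show problems.
{\em Journal of Mathematical Analysis and Applications}, 27, 1969.

\bibitem{KH}
M.~Kapur and S.-P. Hong.
The college application problem.
arXiv:2205.01869, 2022.

\bibitem{KM}
D.~Kempe and M.~Mahdian.
A cascade model for externalities in sponsored search.
In {\em Proc. Workshop on Internet and Network Economics (WINE)}, 2008.

\bibitem{Mitten}
L.~G. Mitten.
An analytic solution to the least cost testing sequence problem.
{\em Journal of Industrial Engineering}, 11, 1960.

\bibitem{Stadje}
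W.~Stadje.
Selecting jobs for scheduling on a machine subject to failure.
{\em Discrete Applied Mathematics}, 63, 1995.

\end{thebibliography}

\end{document}
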